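\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\tphi}{\tilde\phi}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Near-optimal tours in asymmetric spaces via directional density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an approximation scheme for the travelling salesman problem in
quasi-metric spaces of low dimension. The dimension $d$ is defined by a packing
condition on balls of one direction only. Our algorithm is deterministic and
finds a $(1+\eps)$-approximate tour in time $\exp((\log n/\eps)^{O(d)})$,
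however asymmetric the distances are. Thus Talwar's quasi-polynomial scheme for
doubling metrics extends to spaces without symmetry. In contrast, we show that
the problem is APX-hard even when both directional covering constants of
Gottlieb and Ozeri are at most $2$ and the symmetrized space is a doubling
metric.
\end{abstract}

A {\em quasi-metric} is a distance function which obeys the triangle inequality
and need not be symmetric. Travel times are the standard example, and the
asymmetric travelling salesman problem (ATSP) asks for the shortest tour of such
a space. For symmetric distances, low dimension makes this problem much easier:
it is APX-hard in general, but has approximation schemes in every metric of
bounded doubling dimension \citep{Talwar04,BGK16}.

\citet{GO19} asked how much of the theory of doubling spaces survives the loss
of symmetry. They introduced two directional doubling constants, and used them
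to obtain sample compression and generalization bounds. They also identified two
obstacles to a fuller theory: their constants are not inherited by subspaces,
and symmetrizing a space can destroy its low dimension. We show that a
hereditary version of their directional dimension supports an approximation
scheme for ATSP.

The known schemes cut the space into clusters, and let the tour enter and leave a
cluster only at a few {\em portals}. This is cheap because an edge can make a
detour to a nearby portal and return. In a quasi-metric there may be no cheap
way to return: in a directed cycle, a round trip between any two points is as
long as the entire tour. A new way to reduce crossings is therefore needed.

\paragraph{Our contribution.}
We say that a quasi-metric has dimension $d$ if an out-ball of radius $r$
contains at most $2^{d-1}$ points whose distances, in both directions, exceed
$r/2$ (Section \ref{sec:dim}). For metrics this is the doubling dimension, up to
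a constant factor. Our main result (Theorem \ref{thm:main}, Section
\ref{sec:alg}) is a deterministic $(1+\eps)$-approximation for ATSP with runtime
\[
\exp\left((\log n/\eps)^{O(d)}\right).
\]
Nothing is assumed about in-balls, the aspect ratio, or the ratios
$\rho(x,y)/\rho(y,x)$ of opposite distances. The result also holds for the
shortest tour visiting at least $k$ points. To our knowledge, no factor better
than that for general ATSP was known for these spaces. The runtime matches that
of \citet{Talwar04} for fixed $d$. We do not obtain polynomial time, which is
known in the symmetric case.

The scheme rests on a structure theorem (Section \ref{sec:portal}). We replace
the edges crossing a partition by a small weighted sample of them, and connect
their endpoints to the sample by short forward steps. This leaves a small
imbalance. We show that either the imbalance can be repaired using a small
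fraction of the tour itself, or the partition can be improved along a cut
described by a few balls. The resulting clusters depend on the unknown optimal
tour, but have short descriptions, so a dynamic program can try all of them.

Finally, we show that two natural alternative notions of dimension do not
suffice (Section \ref{sec:trans}). ATSP is APX-hard in spaces where both
constants of \citet{GO19} are at most $2$, and where in addition the metric
$\max\{\rho(x,y),\rho(y,x)\}$ is doubling.

\paragraph{Related work.}
Approximation schemes for Euclidean TSP are due to \citet{Arora98} and
\citet{Mitchell99}. For doubling metrics, \citet{Talwar04} gave a
quasi-polynomial scheme and \citet{BGK16} a polynomial one. For general ATSP, a
constant factor was first achieved by \citet{STV20}. After improvements by
\citet{TV22} and \citet{Vygen26}, the best factor we know of is about $12.26$
\citep{HY26}. Earlier constant factors were found for topologically restricted
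graphs \citep{OS11,MSS16}, and graphs of treewidth $t$ can be solved exactly in
time $n^{O(t)}$ \citep{BFFRS25}. For tours through $k$ points, see \citet{BC13}
and the recent constant-factor results in \citet{kTour26}.

Several of our ingredients have predecessors. Our dimension is a one-sided form
of the density constant of \citet{GK13}, which \citet{GKN17} used for
semi-metrics. Lemma \ref{lem:voronoi} is a variant, with few parameters, of the
random-shift partition of \citet{MPX13}, which \citet{EMPS16} analyzed for
Eulerian digraphs. Improving a separator until its edges can exchange flow is an
idea from oblivious routing \citep{Racke02,BKR03}. Completing a connected graph
to a tour by a multiple of a circulation, followed by flow integrality, is due
to \citet{AGMOS10}.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation and basic concepts.}
The point set is $\X=\{0,\ldots,n-1\}$, logarithms are to base $2$, and
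$L=\lceil\log n\rceil$. A quasi-metric $\rho:\X\times\X\to[0,\infty)$ satisfies
$\rho(x,x)=0$ and $\rho(x,y)\le\rho(x,z)+\rho(z,y)$. Distinct points may be at
distance zero. Input distances are rational, and runtimes omit a factor
polynomial in the input length.

\paragraph{Balls and covers.}
Following \citet{GO19}, let $B^{\out}_r(x)=\{y:\rho(x,y)\le r\}$ and
$B^{\inn}_r(x)=\{y:\rho(y,x)\le r\}$. An {\em $r$-outer-cover} of a set $S$ is a
subset $Q\subseteq S$ with $S\subseteq\bigcup_{x\in Q}B^{\out}_r(x)$. The {\em
outer-constant} $\lambda^{\out}$ is the least number of out-balls of radius
$r/2$, with centers anywhere in $\X$, that always suffices to cover an out-ball
of radius $r$. Inner-covers and the inner-constant $\lambda^{\inn}$ are defined
by in-balls.

\paragraph{Walks and flows.}
An edge is an ordered pair (tail, head), and we identify a closed walk with its
multiset of edges. Fix a root $x_0\in\X$. A {\em $k$-tour} is a closed walk
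through $x_0$ that visits at least $k$ distinct points. Repeated visits can be
shortcut, so ATSP is the case $k=n$.

A {\em flow} $g$ assigns real weights to edges, and a multiset of edges is a
flow with unit weights. We write $\rho(g)=\sum_e g(e)\rho(e)$, and
$\partial g(v)$ for the weight entering $v$ minus the weight leaving $v$. A {\em
circulation} is a non-negative flow with $\partial g=0$. Connectivity always
ignores directions, and a connected integral circulation is a closed walk. We
use two standard facts \citep{Schrijver03}:
\begin{itemize}
\item {\em Integrality.} Every circulation $y$ is a convex combination of
integral circulations $z$ satisfying $\lfloor y\rfloor\le z\le\lceil y\rceil$.
\item {\em Supply and demand.} Suppose supplies $\alpha$ are to be shipped to
demands $\beta$ along permitted pairs, and let $\Gamma(S)$ be the set of points
to which $S$ may ship. A maximum shipment leaves
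$\max_S(\alpha(S)-\beta(\Gamma(S)))$ units of supply unshipped.
\end{itemize}

\paragraph{Independent sets.}
By Tur\'an's theorem, an undirected graph with $N$ vertices and no independent
set larger than $\mu$ has average degree at least $N/\mu-1$. For digraphs we
have:

\begin{theorem}[\citet{CL74}]\label{thm:cl}
Every finite digraph has an independent set from which each vertex can be
reached by a path of at most two edges.
\end{theorem}

\begin{theorem}[\citet{GM60}]\label{thm:gm}
If a finite digraph has no independent set larger than $w$, then its vertices
can be partitioned into at most $w$ directed paths.
\end{theorem}

\section{Dimension of quasi-metric spaces and partitions}\label{sec:dim}

We first define the dimension and derive covers from it. We then show how to
partition the space into pieces contained in out-balls, while cutting few edges
of a closed walk.

\subsection{Directional density}

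\begin{definition}
A set is {\em $r$-separated} if $\rho(x,y)>r$ for every ordered pair of distinct
points in it. The {\em outer-density} $\mu^{\out}$ is the largest size of an
$\frac r2$-separated subset of $B^{\out}_r(x)$, over all $x\in\X$ and $r>0$. The
{\em dimension} is $d=\log(2\mu^{\out})\ge 1$.
\end{definition}

The outer-density cannot increase when passing to a subspace. In-balls give an
{\em inner-density} in the same way. Reversing all distances interchanges the
two densities and preserves the optimal tour length, so our algorithm applies
with either one.

A metric with doubling constant $\lambda$ has
$\lambda\le\mu^{\out}\le\lambda^2$. A directed cycle with arbitrary edge lengths
has $\mu^{\out}\le2$. For a family combining geometry with one-way constraints,
let $\sigma$ be a metric of doubling dimension $D$, let $\sigma'$ be a
quasi-metric with $\sigma\le\sigma'\le\beta\sigma$, and let $\preceq$ be a
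preorder with at most $a$ pairwise incomparable points. Put
\[
\rho(x,y)=\sigma'(x,y)+M\cdot\mathbf 1[x\not\preceq y].
\]
For instance, requests may come in ordered batches, with a charge of $M$ for
returning to an earlier batch. An out-ball of radius $r$ is covered by
$(8\beta)^D$ balls of $\sigma$ of radius $\frac r{4\beta}$, and in each of them
$\frac r2$-separated points are incomparable. So $\mu^{\out}\le a(8\beta)^D$ for
every $M\ge0$.

A bound on the outer-density alone gives covers in both directions:

\begin{lemma}\label{lem:cover}
Let $0<r<R$ and $w\ge(4R/r)^d$. Every subset $S$ of an out-ball of radius $R$
has an $r$-outer-cover of size at most $w$, an $r$-inner-cover of size at most
$w$, and a partition into at most $w$ directed paths whose edges have length at
most $r$.
\end{lemma}

\begin{proof}
Write $\mu=\mu^{\out}$, and let $Y$ be a non-empty subset of an out-ball of
radius $R$. Join $x,y\in Y$ if $\min\{\rho(x,y),\rho(y,x)\}\le R/2$, and orient
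each edge in a direction of length at most $R/2$. This graph has no independent
set larger than $\mu$, so its average out-degree is at least $(|Y|/\mu-1)/2$.
Hence some $x\in Y$ has $|Y\cap B^{\out}_{R/2}(x)|\ge|Y|/(2\mu)$. Repeating this
$\lceil\log(2R/r)\rceil$ times, we find $x\in Y$ with
\[
|Y\cap B^{\out}_{r/2}(x)|\ge|Y|/(4R/r)^d.
\]
If $Y$ is $\frac r2$-separated then the left side is $1$, so $|Y|\le w$.

Thus the digraph on $S$ formed by all edges of length at most $r/2$ has no
independent set larger than $w$. Theorem \ref{thm:cl}, applied to this digraph
and to its reverse, gives the two covers. Theorem \ref{thm:gm} gives the paths.
\end{proof}

In particular, every subspace has outer-constant at most $8^d$.

\subsection{Directional partitions}

For $\tau\in\R^L$ and a point $a$ with binary digits $a_1,\ldots,a_L$, let
$\tau(a)=\sum_\ell\tau_\ell a_\ell$. Assign each point $v$ to the center
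\[
c_\tau(v)=\arg\min_{a\in\X}\ \big(\rho(a,v)+\tau(a)\big).
\]
Ties occur only on at most $n^3$ hyperplanes of $\R^L$. Let $\V$ be the family
of maps $c_\tau$ for $\tau$ on none of these hyperplanes. The hyperplanes cut
$\R^L$ into $n^{O(L)}$ open cells, and $c_\tau$ is the same throughout a cell.
So $\V$ can be listed in time $n^{O(L)}$, by inserting the hyperplanes one at a
time and testing cells by linear programming. A map $c$ {\em cuts} the edge
$(u,v)$ if $c(u)\ne c(v)$.

\begin{lemma}\label{lem:voronoi}
For every closed walk $W$ with $\rho(W)>0$ and every real $m>0$, some $c\in\V$
cuts at most $m$ edges of $W$ and satisfies $\rho(c(v),v)\le 9L^2\rho(W)/m$ for
all $v$.
\end{lemma}

\begin{proof}
Let $\xi=3L\rho(W)/m$, and draw the $\tau_\ell$ independently with density
$e^{-|t|/\xi}/(2\xi)$. Put $\psi(v)=\min_a(\rho(a,v)+\tau(a))$. The {\em slack}
$s=\rho(u,v)+\psi(u)-\psi(v)$ of an edge $(u,v)$ is non-negative, and the slacks
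of the edges of $W$ sum to $\rho(W)$.

Fix an edge $(u,v)$, an index $\ell$, and all coordinates other than
$t=\tau_\ell$. Then $\psi=\min\{\psi_0,\psi_1+t\}$, where $\psi_0$ and $\psi_1$
account for the centers with $a_\ell=0$ and $a_\ell=1$, and do not depend on
$t$. Let $\theta=\psi_0-\psi_1$. Digit $\ell$ of $c_\tau(v)$ is $1$ exactly when
$t<\theta(v)$. So $c_\tau(u)$ and $c_\tau(v)$ differ in this digit exactly when
$t$ lies in the interval $I$ between $\theta(u)$ and $\theta(v)$.

As a function of $t$, the slack has slope $0$ outside $I$, and has either slope
$1$ throughout $I$ or slope $-1$ throughout $I$. As it is non-negative,
\[
\mathbb E[s]\ \ge\ \int_I\min\{\Pr[t>y],\Pr[t<y]\}\,dy
\ =\ \int_I\tfrac12e^{-|y|/\xi}\,dy\ =\ \xi\Pr[t\in I].
\]
Summing over digits and edges, the expected number of cut edges is at most
$L\rho(W)/\xi=m/3$. Comparing the center $c_\tau(v)$ with the center $v$ gives
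$\rho(c_\tau(v),v)\le\|\tau\|_1$, and $\mathbb E\|\tau\|_1=L\xi$. By Markov's
inequality, both claims hold with probability at least $\frac13$.
\end{proof}

Our clusters will be built from these partitions and from balls:

\begin{definition}
The {\em basic} sets are the out-balls, the sets $\{v:v<i\}$, and the sets
$\{v:c(v)<i\}$, where $0\le i\le n$ and $c\in\V$. A {\em program} is a sequence
of sets, each of which is basic or is the union, intersection or difference of
two earlier ones. A set is {\em $p$-simple} if it occurs in a program of length
at most $p$.
\end{definition}

There are $n^{O(L)}$ basic sets, so the $p$-simple sets can be listed in time
$(n^Lp)^{O(p)}$.

\section{Rerouting via portals}\label{sec:portal}

Here we show that some near-optimal tour enters and leaves a hierarchy of simple
clusters only at a few portals. Section \ref{sec:patch} reduces the crossings
within a single ball, and Section \ref{sec:tree} builds the hierarchy. All
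constructions in this section serve the analysis only.

\subsection{Patching within a ball}\label{sec:patch}

Fix a closed walk $W$, disjoint sets $K$ and $\Pi$, and a partition
$K=K_1\cup K_2\cup K_3$. The points of $\Pi$ will be the existing portals. Fix
$r>0$ and an integer $w\ge1$ such that every subset of $K$ satisfies the
conclusion of Lemma \ref{lem:cover}. Let $0<\delta\le1$, and put
\[
\gamma=\frac1{48w},\qquad \eta=\frac{\delta\gamma}{40}.
\]
We use the following notation, counting edges of both directions and with
multiplicity.
\begin{itemize}
\item $E$ consists of the edges of $W$ with one end in $K$ and the other in
$K\cup\Pi$.
\item $F\subseteq E$ consists of the edges joining two different parts $K_j$,
and $f=|F|$.
\item $f_0$ is the number of edges of $W$ joining $K$ to
$\X\setminus(K\cup\Pi)$.
\item $\Lambda=\rho(E)+r(f+f_0)$.
\item $\deg(S)$ is the number of ends of edges of $F$ that lie in $S$.
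\end{itemize}
An ordered pair of points is {\em free} if both lie in $K_j\cup\Pi$ for some
$j$. All edges of $E\setminus F$ are free. Our aim is to replace most of $F$ by
free pairs and a few new portals. The following is the only obstruction.

\begin{definition}\label{def:sparse}
A set $S\subseteq K$ is a {\em sparse cut} if
\begin{enumerate}
\item for each $j$, the set $S\cap K_j$ is the intersection of $K_j$ with a
union of at most $|\Pi|+9w$ out-balls;
\item $\deg(S)\ge\gamma f$ and $\deg(K\setminus S)\ge\gamma f$;
\item at most $\gamma f/4$ edges of $W$ join $S$ and $K\setminus S$.
\end{enumerate}
\end{definition}

Call $v\in K_j$ {\em typical} if $\deg(K_j\cap B^{\out}_r(v))\ge\gamma f$ and
$\deg(K_j\cap B^{\inn}_r(v))\ge\gamma f$. The points of $K_j$ violating the
first inequality have an $r$-outer-cover of size at most $w$. Its centers also
violate the inequality, so these points have total degree at most $w\gamma f$.
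Inner-covers give the same bound for the second inequality. Therefore
\begin{equation}\label{eq:typical}
\text{at most $6w\gamma f=f/8$ edges of $F$ have an end which is not typical.}
\end{equation}

When there is no sparse cut, a small imbalance on the typical points can be
repaired cheaply:

\begin{lemma}\label{lem:route}
Suppose that $f>0$ and there is no sparse cut. Let $h$ be a real function
supported on typical points, whose values sum to zero and whose positive values
sum to at most $\eta f$. Then $h=\partial g_1+\partial g_2$, where $g_1$ gives
each edge of $E$ a weight in $[-\delta,\delta]$, and $g_2$ is a non-negative
flow on free pairs with $\rho(g_2)\le\delta\Lambda$.
\end{lemma}

\begin{proof}
Minimizing $\rho(g_2)$ subject to the other conditions is a linear program. Its
dual maximizes
\[
\sum_v h(v)\phi(v)-\delta\TV(\phi),
\qquad\text{where }\TV(\phi)=\sum_{(u,v)\in E}|\phi(v)-\phi(u)|,
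\]
over all $\phi:K\cup\Pi\to\R$ with $\phi(v)-\phi(u)\le\rho(u,v)$ on free pairs.
We will show that every such $\phi$ satisfies
\begin{equation}\label{eq:osc}
\phi(y)-\phi(x)\le\frac{40}{\gamma f}\big(\TV(\phi)+\Lambda\big)
\qquad\text{for all typical $x,y$.}
\end{equation}
This gives $\sum_v h(v)\phi(v)\le\delta(\TV(\phi)+\Lambda)$. The dual is then
feasible with value at most $\delta\Lambda$, and the lemma follows by duality.
To prove \eqref{eq:osc}, we approximate $\phi$ by a function whose level sets
are unions of few balls and whose variation is not much larger.

\smallskip\noindent{\em The approximation.}
Fix $j$. For each integer $i$, take an $r$-outer-cover of size at most $w$ of
the {\em band} $\{v\in K_j: ir\le\phi(v)<(i+1)r\}$. Let $Q_j$ be the union of
these covers and $\Pi$, and define
\[
\tphi(v)=\min_{a\in Q_j}\big(\phi(a)+2\rho(a,v)\big)
\qquad(v\in K_j\cup\Pi).
\]
The term of $a$ is at least $\phi(v)+\rho(a,v)$. So $\tphi\ge\phi$, with
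equality on $\Pi$, and the definitions for different $j$ agree on $\Pi$. The
cover of the band of $v$ shows that $\tphi(v)\le\phi(v)+3r$. It follows that a
minimizer $a$ for $v$ has $\rho(a,v)\le3r$, and hence $\phi(a)\ge\phi(v)-3r$.
Also, $\tphi(v)-\tphi(u)\le2\rho(u,v)$ on free pairs.

\smallskip\noindent{\em Its level sets.}
We claim that $S_t=\{v\in K:\tphi(v)\le t\}$ satisfies the first item of
Definition \ref{def:sparse}. Take an $r$-outer-cover of
$\{v\in K_j:\phi(v)\le t-4r\}$ of size at most $w$. All points of $K_j$ in the
corresponding balls have $\phi\le t-3r$, and so lie in $S_t$. Any remaining
point $v\in S_t\cap K_j$ has a minimizer $a$ with $t-7r<\phi(a)\le t$, and lies
in the out-ball of radius $(t-\phi(a))/2$ about $a$. The intersection of this
ball with $K_j$ is contained in $S_t$. The interval $(t-7r,t]$ meets at most
eight bands, so there are at most $|\Pi|+8w$ such centers $a$. The claim
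follows.

\smallskip\noindent{\em Its variation.}
Let $E'=E\setminus F$. The identity $|z|=2\max\{z,0\}-z$ gives
\begin{align*}
\sum_{(u,v)\in E'}|\tphi(v)-\tphi(u)|
&\le 4\rho(E')-\sum_{(u,v)\in E'}\big(\tphi(v)-\tphi(u)\big)\\
&\le 4\rho(E')+\sum_{(u,v)\in E'}|\phi(v)-\phi(u)|
+3r\sum_{v\in K}|\partial E'(v)|.
\end{align*}
The second step uses that $\tphi-\phi$ lies in $[0,3r]$ on $K$ and vanishes on
$\Pi$. Since $\partial W=0$, the last sum is at most $2f+f_0$. On each edge of
$F$, the variation of $\tphi$ exceeds that of $\phi$ by at most $3r$.
Altogether,
\[
\TV(\tphi)\le\TV(\phi)+9\Lambda.
\]

\smallskip\noindent{\em Proof of \eqref{eq:osc}.}
Let $x\in K_j$ and $y\in K_{j'}$ be typical. We have $\tphi\le\phi(x)+4r$ on
$K_j\cap B^{\out}_r(x)$, and $\tphi\ge\phi(y)-r$ on $K_{j'}\cap B^{\inn}_r(y)$.
So whenever $\phi(x)+4r\le t<\phi(y)-r$, the set $S_t$ also satisfies the second
item of Definition \ref{def:sparse}. It is not a sparse cut, so more than
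$\gamma f/4$ edges of $E$ join $S_t$ and $K\setminus S_t$. Integrating over $t$,
\[
\frac{\gamma f}4\big(\phi(y)-\phi(x)-5r\big)
\le\TV(\tphi)\le\TV(\phi)+9\Lambda.
\]
As $5r\gamma f/4\le rf\le\Lambda$, this implies \eqref{eq:osc}.
\end{proof}

We can now prove the patching lemma. It is important that the number of new
portals does not depend on the number of existing ones.

\begin{lemma}\label{lem:patch}
Suppose that $f\ge6w/\eta$ and there is no sparse cut. Then there are
$G\subseteq F$ with $|F\setminus G|\le f/4$, a set $P^+\subseteq K$ of
$O(w\eta^{-2}\log(n/\delta))$ points, a flow $g_1$ on $E$ with weights in
$[-\delta,\delta]$, and a non-negative flow $g$, such that
\begin{enumerate}
\item $\partial g_1+\partial g=\partial G$;
\item every pair in the support of $g$ is free or has both ends in $P^+$;
\item the two ends of each edge of $G$ are connected by edges of $F\setminus G$
and pairs of weight at least $1$ in $g$;
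\item $\rho(g)\le(1+\delta)\rho(G)+4rf+\delta\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Connectivity.}
Let $F'$ consist of the edges of $F$ with two typical ends. In each $K_j$,
partition the endpoints of $F'$ into at most $w$ directed paths with edges of
length at most $r$. Let $J$ be the set of all edges of these paths. They are
free, $\rho(J)\le2rf$, and the positive values of $\partial J$ sum to at most
$3w$. For every two paths joined by an edge of $F'$, set aside one such edge,
and let $G$ be the rest of $F'$. At most $9w^2\le f/8$ edges are set aside, so
$|F\setminus G|\le f/4$ by \eqref{eq:typical}. The third item holds for any
$g\ge J$.

\smallskip\noindent{\em Sampling.}
A {\em test set} is the intersection of some $K_j$ with a union of at most $w$
out-balls of radius $r$. There are at most $3(n+1)^w$ test sets. Draw $M$ edges
of $G$ uniformly and independently, and let $G'$ be the flow giving each draw
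the weight $|G|/M$. Call $G'$ {\em accurate} if, for every test set, the total
weights of edges with tail in the set under $G$ and under $G'$ differ by at most
$\eta f/12$, and likewise for heads. By Hoeffding's inequality, accuracy fails
with probability at most
\[
12(n+1)^w\exp(-M\eta^2/72).
\]
This is at most $\delta/2$ for some $M=O(w\eta^{-2}\log(n/\delta))$. Since
$\mathbb E\rho(G')=\rho(G)$, some accurate $G'$ has
$\rho(G')\le\rho(G)/(1-\delta/2)\le(1+\delta)\rho(G)$. Fix this $G'$, and let
$P^+$ be the set of its endpoints.

\smallskip\noindent{\em Shipping.}
Within each $K_j$ we permit shipping from $u$ to $v$ when $\rho(u,v)\le r$,
including $u=v$. We make two maximum shipments. The first has the tails of $G$
as supplies and the tails of $G'$ as demands. The second has the heads of $G'$
as supplies and the heads of $G$ as demands.

For any $S\subseteq K_j$, an $r$-outer-cover of $S$ yields a test set $B$ with
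$S\subseteq B\subseteq\Gamma(S)$. So in either shipment, the supplies $\alpha$
and demands $\beta$ satisfy
\[
\alpha(S)\le\alpha(B)\le\beta(B)+\eta f/12\le\beta(\Gamma(S))+\eta f/12.
\]
The six shipments therefore leave at most $\eta f/2$ units unshipped in total.
Let $g_0$ be the sum of $G'$ and the six shipments. Then
$\rho(g_0)\le\rho(G')+2rf$, and $\partial g_0-\partial G$ is the unshipped
supply minus the unmet demand.

\smallskip\noindent{\em Repair.}
The function $h=\partial G-\partial g_0-\partial J$ is supported on typical
points and sums to zero. Its negative values have total magnitude at most
$\eta f/2+3w\le\eta f$, and so the same is true of its positive values. Take
$g_1,g_2$ from Lemma \ref{lem:route}. Then $g=g_0+J+g_2$ satisfies all four
items.
\end{proof}

\subsection{Portal trees}\label{sec:tree}

\begin{definition}
A {\em split} of a non-empty set $C$ is a partition of $C$ into a set $P$ of
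{\em portals} and three {\em parts}, each of size at most $|C|/2$. Any of these
may be empty. An edge {\em crosses} the split if it joins two different parts.

A {\em portal tree} is a rooted tree whose nodes are pairs $(C,\Pi)$, where $C$
is called the {\em cluster} of the node. The root is
$(\X\setminus\{x_0\},\{x_0\})$. An internal node $(C,\Pi)$ has children
$(A_j,\Pi\cup P)$, $j=1,2,3$, for some split $(P,A_1,A_2,A_3)$ of $C$. The tree
is {\em complete} if all its leaf clusters are empty. A walk {\em respects} the
tree if each of its edges has both ends in $C\cup\Pi$ for some leaf $(C,\Pi)$.
\end{definition}

A portal tree has depth at most $L$. If a walk respects it, then for every node
$(C,\Pi)$, an edge of the walk with one end in $C$ has its other end in
$C\cup\Pi$.

The next lemma halves the number of crossings in all leaves at once. For
$0<\delta\le\frac1{32}$, put $w=\lceil(288L^2/\delta)^d\rceil$, and let
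$\gamma,\eta$ be as before.

\begin{lemma}\label{lem:halve}
Let $W$ be a closed walk with $\rho(W)>0$ that respects a portal tree. Suppose
that every non-empty leaf cluster is given a split, and that $m\ge1$ edges of
$W$ cross these splits. Then there are new splits of these clusters, and a
random closed walk $W'$ that respects the tree and visits every point of $W$,
such that
\begin{enumerate}
\item $\mathbb E\rho(W')\le(1+9\delta)\rho(W)$;
\item the number $m'$ of edges of $W'$ crossing the new splits satisfies
$\mathbb Em'\le m/2$, and always $m'\le3m$;
\item in each leaf $(C,\Pi_0)$, the portal set $P$ gains at most
$q=O(w\eta^{-2}\log(n/\delta))$ points, and the new parts are obtained from the
old ones by $O\big(q+w(|\Pi_0\cup P|+w)\log(2m)\big)$ program steps.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:voronoi}, some $c\in\V$ cuts at most $m/8$ edges of $W$ and
has $\rho(c(v),v)\le R=72L^2\rho(W)/m$ for all $v$. Put $r=\delta\rho(W)/m$, so
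that $w\ge(4R/r)^d$. We apply the following three steps to each non-empty leaf
$(C,\Pi_0)$, with split $(P,A_1,A_2,A_3)$.

\smallskip\noindent{\em Restricting to a ball.}
Let $U=A_1\cup A_2\cup A_3$. Choose a median $i$ of $c$ on $U$, so that the sets
\[
U^-=\{v\in U:c(v)<i\},\qquad U^+=\{v\in U:c(v)>i\}
\]
have size at most $|C|/2$. Let $K=\{v\in U:c(v)=i\}$, $K_j=K\cap A_j$ and
$\Pi=\Pi_0\cup P$. Since $K\subseteq B^{\out}_R(i)$, Lemma \ref{lem:cover}
places us in the setting of Section \ref{sec:patch}.

\smallskip\noindent{\em Removing sparse cuts.}
While $f>0$ and there is a sparse cut $S$, let $S'$ be the smaller of $S$ and
$K\setminus S$. Replace the partition of $K$ by the four sets
$S',K_1\setminus S',K_2\setminus S',K_3\setminus S'$, and merge the two smallest
of them. All parts still have size at most $|C|/2$.

At least $(\gamma f-\gamma f/4)/2$ edges of $F$ have both ends in $S'$, and
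these leave $F$. At most $\gamma f/4$ edges join $F$. So $f$ drops by at least
$\gamma f/8$, and the loop ends after $O(w\log(2m))$ rounds. Each round takes
$O(|\Pi|+w)$ program steps. From now on $K_j$, $F$, $f$ and $\Lambda$ refer to
the final partition.

\smallskip\noindent{\em Patching.}
If $f\ge6w/\eta$, take $G,P^+,g_1,g$ from Lemma \ref{lem:patch}. Otherwise let
$P^+$ consist of all endpoints of $F$, and put $G=\emptyset$ and $g_1=g=0$. The
new portal set is $P\cup P^+$. To form the new parts, delete $P^+$ from the five
sets $U^-,U^+,K_1,K_2,K_3$, and twice merge the two smallest sets. This is a
split of $C$, and it satisfies the third item.

\smallskip\noindent{\em The new walk.}
Summing over the leaves, define
\[
y=(1+\delta)W+\sum(g_1-G+g).
\]
Here each copy of an edge of $W$ is a separate edge, and the flows $g$ are
placed on new parallel edges. The multisets $E$ of different leaves are
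disjoint. So $y$ lies in $[0,2\delta]$ on the edges of the sets $G$, and in
$[1,1+2\delta]$ on the other edges of $W$. Also $\partial y=0$, so $y$ is a
circulation. Every new edge lies in $C\cup\Pi_0$ for its leaf. By the third item
of Lemma \ref{lem:patch}, the edges with $y\ge1$ connect all points of $W$.

By integrality, there is a random integral circulation $z$ with $\mathbb Ez=y$
and $\lfloor y\rfloor\le z\le\lceil y\rceil$. One component of $z$ contains all
points of $W$, and we let $W'$ be this component.

For the first item, note that the edges counted by $f_0$ have both ends in $U$
and are cut by $c$. So $\sum f_0\le m/8$ and $\sum f\le m$, which gives
$\sum rf\le\delta\rho(W)$ and $\sum\Lambda\le2\rho(W)$. Therefore
\[
\rho(y)\le(1+\delta)\rho(W)
+\sum\big(\delta\rho(E)+\delta\rho(G)+4rf+\delta\Lambda\big)
\le(1+9\delta)\rho(W).
\]

For the second item, no new edge crosses a new split. An edge of $W$ that does
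so is either cut by $c$, or belongs to $F$ in a leaf where Lemma \ref{lem:patch}
was applied. As $z\le2$ on these edges, $m'\le2(m/8+m)\le3m$. Moreover,
\[
\mathbb Em'\le(1+2\delta)\left(\frac m8+\frac m4\right)+2\delta m\le\frac m2.
\qedhere
\]
\end{proof}

Iterating Lemma \ref{lem:halve} gives the structure theorem:

\begin{theorem}\label{thm:structure}
Let $n\ge8$ and $\frac1n\le\eps\le1$. There is $p=(L/\eps)^{O(d)}$ with the
following property. For every closed walk $W$ through $x_0$ with $\rho(W)>0$,
there are a complete portal tree and a closed walk $W^*$ respecting it, such
that
\begin{enumerate}
\item in every node $(C,\Pi)$, the cluster $C$ is $p$-simple and $|\Pi|\le p$;
\item $W^*$ visits every point of $W$, has at most $n^2$ edges, and satisfies
$\rho(W^*)\le(1+\eps)\rho(W)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every closed walk visiting all points of $W$ has positive length. It can also be
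{\em trimmed} to at most $n^2$ edges: cut it at the first visit to each point,
and erase the cycles within each piece. Trimming only deletes edges, and
preserves the set of visited points.

Let $\delta=\eps/(180L^2)$. We start with $W$ and the one-node tree, and add one
level at a time. To add a level, first trim the current walk. Give each
non-empty leaf cluster the split whose only portal is its median point, and
whose parts are the smaller points, the larger points, and the empty set. Now
apply Lemma \ref{lem:halve} $5L$ times, stopping early if no crossing remains.

The expected length grows by a factor of at most $(1+9\delta)^{5L}$, and a
crossing remains with probability at most $n^22^{-5L}\le n^{-3}$. So in some
outcome no crossing remains, and the length has grown by a factor of at most
$(1+9\delta)^{5L}/(1-n^{-3})$. Fix this outcome, and extend the tree by its
splits. As no edge crosses them, the walk respects the extended tree.

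After at most $L$ levels the tree is complete, and we trim once more to obtain
$W^*$. The length has grown by a factor of at most
\[
\exp\big(45\delta L^2+2L/n^3\big)\le e^{\eps/2}\le1+\eps.
\]
Both $w$ and $q$ are $(L/\eps)^{O(d)}$, and every node has
$|\Pi|\le1+L(1+5Lq)$. Every application of Lemma \ref{lem:halve} has
$m\le n^23^{5L}$, so $\log(2m)=O(L)$. A cluster is obtained from the root by at
most $L$ median splits, each taking $O(1)$ program steps, and at most $5L^2$
applications of the lemma. So it is $(L/\eps)^{O(d)}$-simple.
\end{proof}

\section{Computing a tour}\label{sec:alg}

The tree of Theorem \ref{thm:structure} depends on the optimal tour. As its
nodes come from a small family, we can search for the tree and the tour
together.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm which, given an $n$-point quasi-metric of
dimension $d$, a root $x_0$, an integer $k\le n$ and $0<\eps\le1$, returns a
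$k$-tour of length at most $1+\eps$ times optimal in time
\[
\exp\left((\log n/\eps)^{O(d)}\right).
\]
In particular, ATSP has a quasi-polynomial time approximation scheme in
quasi-metrics of bounded outer-density, and in those of bounded inner-density.
\end{theorem}

\begin{proof}
If $n<8$ or $\eps<\frac1n$, use exhaustive search. A $k$-tour of length zero
exists exactly when at least $k$ points $v$ satisfy $\rho(x_0,v)=\rho(v,x_0)=0$,
so we may assume that the optimum is positive. Compute $\mu^{\out}$ in time
$n^{O(\mu^{\out})}$ by testing subsets in order of size, and take $p$ from
Theorem \ref{thm:structure}.

A {\em state} is a pair $(C,\Pi)$ of disjoint sets, where $C$ is $p$-simple and
$|\Pi|\le p$. A {\em fragment} of this state is a multiset $H$ of at most $n^2$
edges within $C\cup\Pi$, such that $\partial H=0$ on $C$, and every point of $C$
touched by $H$ is connected to $\Pi$ by $H$. The {\em signature} of $H$ records
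its number of edges, the values of $\partial H$ on $\Pi$, the partition of $\Pi$
by connectivity in $H$, and the number of points of $C$ that it touches. A state
has $n^{O(p)}$ signatures.

We process the states in order of $|C|$, storing at most one fragment per
signature. For $C=\emptyset$ we store the empty fragment. Otherwise we try all
choices of
\begin{itemize}
\item a split $(P,A_1,A_2,A_3)$ of $C$ with $p$-simple parts;
\item a set $P'\subseteq P$ with $|\Pi\cup P'|\le p$;
\item a stored fragment $H_j$ of $(A_j,\Pi\cup P')$, for $j=1,2,3$;
\item a multiset $H_0$ of at most $n^2$ edges within $\Pi\cup P'$.
\end{itemize}
We accept $H=H_0+H_1+H_2+H_3$ if it has at most $n^2$ edges, $\partial H=0$ on
$P'$, and every point of $P'$ is connected to $\Pi$ by $H$. An accepted $H$ is a
fragment of $(C,\Pi)$, and we store the shortest one of each signature. Note
that acceptance and the signature of $H$ depend on $H_1,H_2,H_3$ only through
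their signatures.

We return the shortest stored fragment of $(\X\setminus\{x_0\},\{x_0\})$ that
touches at least $k-1$ points other than $x_0$. It is connected, and it is
balanced at every point other than $x_0$, hence also at $x_0$. So it is a
$k$-tour.

To bound its length, apply Theorem \ref{thm:structure} to an optimal $k$-tour,
and let $Y$ be the set of points visited by $W^*$. For a node $(C,\Pi)$ of the
tree, let $H_C$ consist of the edges of $W^*$ with at least one end in $C$.
Since $W^*$ respects the tree and visits $x_0\notin C$, this is a fragment of
$(C,\Pi\cap Y)$. At an internal node, $H_C$ is the disjoint union of the
fragments of the three children and of some edges within $(\Pi\cup P)\cap Y$.
This combination passes the acceptance test with $P'=P\cap Y$. By induction from
the leaves, the algorithm stores a fragment with the signature of $H_C$ and
length at most $\rho(H_C)$. So the returned tour has length at most $\rho(W^*)$.

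There are $(n^Lp)^{O(p)}$ states, and at most $(n^Lp)^{O(p)}n^{O(p^2)}$ choices
per state. As $p=(L/\eps)^{O(d)}$, the runtime follows.
\end{proof}

\section{Covering constants and transformations into symmetric spaces}
\label{sec:trans}

One might hope to replace the density in Theorem \ref{thm:main} by the covering
constants $\lambda^{\out}$ and $\lambda^{\inn}$. One might also use the doubling
constant of one of the symmetrizations considered by \citet{GO19},
\[
\rho^{\max}(x,y)=\max\{\rho(x,y),\rho(y,x)\},\qquad
\rho^{\min}(x,y)=\min\{\rho(x,y),\rho(y,x)\}.
\]
We show that ATSP stays APX-hard even when all four constants are bounded. The
reduction is from three-dimensional matching:

\begin{theorem}[\citet{Petrank94}]\label{thm:3dm}
There are constants $b$ and $\kappa>0$ for which the following is NP-hard. Given
disjoint sets $U,V,Z$ of size $q$ and triples
$\mathcal T\subseteq U\times V\times Z$, with every element in at most $b$
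triples, distinguish the case that there are $q$ disjoint triples from the case
that there are at most $(1-\kappa)q$.
\end{theorem}

\begin{theorem}\label{thm:hard}
There are constants $\eps_0>0$ and $\lambda_0$ such that it is NP-hard to
approximate ATSP within $1+\eps_0$ in quasi-metrics for which
\begin{enumerate}
\item $\lambda^{\out}\le2$ and $\lambda^{\inn}\le2$;
\item $\rho^{\max}$ and $\rho^{\min}$ have doubling constant at most
$\lambda_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an instance of Theorem \ref{thm:3dm}. We may assume that $q$ is large and
that every element is in some triple. Order the triples containing each $v\in V$
cyclically, and let $t^+$ be the successor of triple $t$.

\smallskip\noindent{\em The space.}
Create $T=q^4$ consecutive blocks of three layers each, and number the layers
$1,\ldots,3T$. The layers of a block are copies of $U$, $\mathcal T$ and $Z$, in
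this order. Each layer is divided into {\em groups} numbered $1,\ldots,q$. These
are singletons in copies of $U$ and $Z$, and the sets of triples sharing an
element of $V$ in copies of $\mathcal T$.

Within each block, for each triple $t=(u,v,z)$, the edges $(u,t^+)$ and $(t,z)$
are {\em cheap}, and so is $(t,t^+)$ if $t^+\ne t$. All edges from the last
layer of a block to the first layer of the next block are also cheap. Cheap
edges have length $1$. For any other pair of distinct points, with $x$ in group
$g$ of layer $i$ and $y$ in group $g'$ of layer $j$, put
\[
\rho(x,y)=\begin{cases}
2&\text{if } i<j,\\
2\max\{1,|g-g'|\}&\text{if } i=j,\\
2q\lceil\sqrt{i-j}\,\rceil&\text{if } i>j.
\end{cases}
\]
The triangle inequality needs checking only when $\rho(x,y)>2$. For $i=j$, a
route within the layer has length at least $2|g-g'|$, and a route leaving it has
a backward edge of length at least $2q$. For $i>j$, it follows because
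$\lceil\sqrt{\cdot}\,\rceil$ is monotone and subadditive.

Call these points $x_1,\ldots,x_N$, where $3qT\le N\le(b+2)qT$, and let
$D=2q\lceil\sqrt{3T}\,\rceil$. Add two points $\alpha,\omega$ with
\[
\rho(\alpha,x_i)=\rho(x_i,\omega)=2^{-i},\qquad \rho(\alpha,\omega)=2^{-N-1},
\]
and give length $D$ to all edges entering $\alpha$ or leaving $\omega$. A route
passing through $\alpha$ or $\omega$ has length at least $D$, and an edge
between two old points has length at least $1$. So the triangle inequality is
preserved.

\smallskip\noindent{\em The constants.}
For $r\ge1$, the ball $B^{\out}_{r/2}(\alpha)$ is the entire space. For $r<1$,
the set $B^{\out}_r(\alpha)\setminus B^{\out}_{r/2}(\alpha)$ has at most one
point, and every other out-ball of radius $r$ has at most two points. So
$\lambda^{\out}\le2$, and using $\omega$ in place of $\alpha$ gives
$\lambda^{\inn}\le2$. A ball of $\rho^{\min}$ is the union of an out-ball and an
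in-ball, so $\rho^{\min}$ has doubling constant at most $4$.

Under $\rho^{\max}$, a layer is a line of $q$ groups of at most $b$ points each.
It has diameter at most $2q$ and doubling constant $O(b)$. Points of layers
$i\ne j$ are at distance $2q\lceil\sqrt{|i-j|}\,\rceil$. A ball of radius $r<8q$
meets $O(1)$ layers, and so is covered by $O(b)$ balls of half the radius. For
$r\ge8q$, a ball of radius $r$ meets $O((r/q)^2)$ consecutive layers, while a
ball of radius $r/2$ about a point of layer $i$ contains every layer $j$ with
$|i-j|\le(r/8q)^2$. So $O(1)$ such balls suffice. The points $\alpha,\omega$ are
at distance $D$ from all others, and require two more balls.

\smallskip\noindent{\em The gap.}
A triple $t=(u,v,z)$ gives a cheap path through a block: from $u$ to $t^+$,
around the group of $v$ to $t$, and on to $z$. So $q$ disjoint triples give $q$
disjoint cheap paths covering $x_1,\ldots,x_N$. These extend to a tour of length
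at most $N+(q+2)D=(1+O(1/q))N$.

Conversely, let $\eps_1=\kappa/(5(b+2))$, and suppose that some tour has length
at most $(1+\eps_1)N$. Shortcut it to a Hamiltonian cycle on $x_1,\ldots,x_N$.
At most $\eps_1N$ of its edges are not cheap, so some block contains at most
$e=2\eps_1N/T\le2\kappa q/5$ of their ends. At least $q-e$ groups in the middle
layer of this block meet only cheap edges. Each is entered at least once, and
always from one of the $q$ points of the preceding layer. So at least $q-2e$ of
them are entered exactly once. Such a group is traversed from $t^+$ to $t$ for
some $t=(u,v,z)$, immediately after $u$ and before $z$. These triples are
disjoint, and there are more than $(1-\kappa)q$ of them. The theorem follows
with $\eps_0=\eps_1/2$.
\end{proof}

In these spaces the out-ball of radius $1$ about $\alpha$ contains $N$ points at
mutual distance at least $1$, so the outer-density is at least $N$.\footnote{The
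same points show that the density constant of $\rho^{\min}$ is at least $N$.
Hence the upper bound $(\lambda^{\out})^2+(\lambda^{\inn})^2$ on that constant,
stated in the last theorem of the preprint of \citet{GO19}, does not hold in
general.} In any quasi-metric, the outer-density is at most the density constant
of the semi-metric $\rho^{\min}$, so Theorem \ref{thm:main} does apply when that
constant is bounded. Whether bounded outer-density admits a polynomial-time
approximation scheme, as bounded doubling dimension does for metrics, remains
open.

\end{document}
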